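# The Weight-Robust Treatment Effect in Synthetic Control: Minimax Rates and Adaptive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight-robust treatment effect of Koo and Guo (2025) is the effect closest to zero among those implied by synthetic weights that satisfy the pre-treatment moment condition up to a tolerance $\lambda$. Its existing theory gives asymptotic upper bounds for a fixed number of controls, and justifies a confidence interval as the number of random perturbations tends to infinity. We determine the minimax rate for this estimand, up to constants, jointly in the tolerance, the number of controls, their collinearity, and the two sample sizes. The rate can be polynomially faster than the existing bounds, and it is not monotone in $\lambda$: consistent estimation can be possible at small and large tolerances but impossible in between. We attain the rate with an interval computed from four linear programs and one regression. It has finite-sample coverage simultaneously over all $\lambda\ge0$, allows exponentially many or exactly collinear controls, and adapts to the degree of collinearity.

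## 1 Introduction

Synthetic control (SC) predicts the untreated outcome of a treated unit by a convex combination of control units (Abadie et al., 2010). Many combinations may fit the pre-treatment data about equally well, and the right one may change after treatment. Koo and Guo (2025), henceforth KG, respond with the *weight-robust treatment effect* (WRoTE) $\tau^*$. It is the most conservative effect over all weights whose pre-treatment residual moments are at most $\lambda$.

Let there be $N$ controls, $T_0$ pre-treatment periods and $T_1$ post-treatment periods, and let $\Sigma$ be the pre-treatment second-moment matrix of the controls. The main results of KG (Theorems 4–6, and Theorems 7, 9 and 10 for $\lambda=0$) provide an estimator and an asymptotically valid confidence interval (CI). The error and the length are at most of order

$$
\frac{(\log T_0)^{\nu}}{\lambda\sqrt{T_0}}+\frac1{\sqrt{T_1}}\quad(\lambda>0),\qquad
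\frac{(\log T_0)^{\nu}}{\lambda_{\min}(\Sigma)\sqrt{T_0}}+\frac1{\sqrt{T_1}}\quad(\lambda=0),\tag{1}
$$

with $\nu>1/2$. Two questions remain.

- **Precision:** No lower bound accompanies (1), and its first expression diverges as $\lambda\downarrow0$. How accurately can $\tau^*$ be learned when the tolerance is small and the controls are highly correlated?
- **Validity:** The coverage guarantee holds $N$ fixed and first sends the number of perturbed optimization problems to infinity. Can a finite computation give optimal precision, with coverage that is uniform over the design?

### 1.1 Our Results and Contributions

We answer both questions. Put

$$
\phi=\frac{\lambda_{\min}(\Sigma)}N,\qquad \epsilon=\sqrt{\frac{\log N}{T_0}},\qquad n_\lambda=N\wedge\frac\lambda\phi .
$$

For light-tailed outcomes on a unit scale, the optimal order of both the estimation error and the CI length is

$$
\Psi(\lambda,\phi)=
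\underbrace{1\wedge\frac1{(\lambda\vee\sqrt\phi)\sqrt{T_0}}}_{\Psi_1}
\;+\;\underbrace{\frac{\lambda\wedge\epsilon}{\lambda\vee\phi}}_{\Psi_2}
\;+\;\underbrace{\sqrt{\frac{\log(2+n_\lambda)}{T_1}}}_{\Psi_3}.\tag{2}
$$

For fixed $N$, this removes the logarithm from (1) and does not diverge as $\lambda\downarrow0$. At small tolerances it also replaces $\lambda_{\min}(\Sigma)$ by its square root. The gain requires a different procedure: Remark 1 gives a design where ours converges at rate $T_0^{-1/4}$ and the estimator analyzed by KG is inconsistent.

Our contributions are the following.

1. We construct a CI that has finite-sample coverage for all $\lambda\ge0$ at once and length of order $\Psi$, without knowledge of $\phi$ (Theorem 1).
2. We prove a matching lower bound, logarithms included (Theorem 2). It yields a necessary and sufficient condition for uniform consistency (Corollary 1).
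3. For fixed $N$, we show that the non-monotone term $\Psi_2$ is caused by weights near zero. A refined CI drops this term whenever the weights are bounded away from zero, and is then optimal (Theorem 3).

A version calibrated by standard errors also strengthens the coverage and length theorems of KG under their own assumptions (Theorem 4).

### 1.2 Other Related Works

**Estimated linear programs.** The WRoTE is a function of the values of two linear programs. Cho and Russell (2024) and Gafarov (2025) obtain uniform inference on such values by perturbation and by regularization. Voronin (2025) gives a pointwise root-$n$ estimator and uniform results under a conditioning restriction, and shows that some restriction is needed for uniform consistency. Budanova and Mbakop (2026) obtain intervals of root-$n$ length without constraint qualifications, and uniform validity when the primal or dual variables have known bounds. Bai et al. (2026) test feasibility of estimated systems in growing dimension, and Liu (2025) studies bounds over convex SC weights. A logarithm-free rate at a *fixed* distribution with fixed $N$ and $\lambda$ is thus already available, and we do not claim it. To our knowledge, this literature contains neither the rate (2) nor its lower bound.

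**Finite-sample bounds.** Relaxing or tightening estimated constraints is a standard device (Chernozhukov et al., 2007; Wang and Ahmed, 2008). Guigues et al. (2017) and Horowitz and Lee (2023) give non-asymptotic guarantees for optimal values. We combine this device with a least-squares bound, which supplies the improvement at small $\lambda$. Shrinking a feasible weight toward the pre-treatment weight, and passing from endpoints to the WRoTE by projection, are arguments of KG.

**Proof techniques.** Our lower bounds use the chi-square mixture method (Tsybakov, 2009), applied to interval length as in Cai and Guo (2017). What is new there is the choice of least favorable designs. The upper bound for $\Psi_3$ uses an entropy inequality familiar from work on selection bias (Russo and Zou, 2016).

**Notation.** We write $\Delta^N$ for the probability simplex, $\wedge$ and $\vee$ for minimum and maximum, $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$, and $\|M\|_{\max}=\max_{j,k}|M_{jk}|$. We set $a/0=\infty$ for all $a\ge0$, except that $\Psi_2=0$ when $\lambda=0$. Throughout, $N\ge4$ and $\alpha\in(0,1/4)$. Unless stated otherwise, constants in $\lesssim$ depend only on $\alpha$ and the constant $K$ of Assumption 2.

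## 2 The Weight-Robust Effect: Setup and Challenges

Let $Y_t$ be the observed outcome of the treated unit and $X_t\in\mathbb R^N$ the outcomes of the controls, for $1\le t\le T_0+T_1$. As in KG,

$$
Y_t=X_t^\top\beta^{(0)}+u_t,\qquad \beta^{(0)}\in\Delta^N,\qquad \mathbb Eu_t=0,\qquad\mathbb E[X_tu_t]=0\qquad(t\le T_0).\tag{3}
$$

Let $\Sigma$ and $\gamma$ be the pre-treatment averages of $\mathbb E[X_tX_t^\top]$ and $\mathbb E[X_tY_t]$, so that $\gamma=\Sigma\beta^{(0)}$. Let $\mu_Y$ and $\mu$ be the post-treatment averages of $\mathbb EY_t$ and $\mathbb EX_t$. Define

$$
\Omega(\lambda)=\{\beta\in\Delta^N:\|\gamma-\Sigma\beta\|_\infty\le\lambda\},\qquad \tau(\beta)=\mu_Y-\mu^\top\beta,
$$

and let $L(\lambda)$ and $U(\lambda)$ be the minimum and maximum of $\tau(\beta)$ over $\Omega(\lambda)$. KG introduce the WRoTE through a robust optimization problem, and their Theorem 2 identifies it as

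$$
\tau^*(\lambda)=\Pi\{L(\lambda),U(\lambda)\},\qquad \Pi(a,b)=\max\{a,\min(0,b)\}.\tag{4}
$$

We take (4) as the definition. The map $\Pi$ is nondecreasing in each argument and 1-Lipschitz in the maximum norm.

Hats denote sample averages and the corresponding plug-in quantities $\hat\tau(\beta)$, $\hat\Omega(s)$, $\hat L(s)$ and $\hat U(s)$. If $\hat\Omega(s)$ is empty, then $\hat L(s)=\infty$ and $\hat U(s)=-\infty$.

Collinearity enters through the inequalities

$$
\phi\|d\|_1^2\le N\phi\|d\|_2^2\le\|d\|_\Sigma^2\le\|\Sigma d\|_\infty\|d\|_1\qquad(d\in\mathbb R^N),\tag{5}
$$

which give

$$
\|\beta-\beta^{(0)}\|_1\le2\wedge(\lambda/\phi)\qquad\text{for }\beta\in\Omega(\lambda).\tag{6}
$$

There are two challenges. First, enlarging every constraint by $\epsilon$ can move the endpoints by $\epsilon/\phi$, although regression estimates $\mu^\top\beta^{(0)}$ with error $(\phi T_0)^{-1/2}$. Second, regression does not determine how $\Omega(\lambda)$ meets the faces of the simplex. A control with weight $\delta>0$ can give up that weight to loosen its own moment constraint, while a control with weight zero cannot. The difference can move an endpoint by order $\delta/(\lambda\vee\phi)$, even when $\delta$ is too small to detect.

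## 3 Inference Procedure

The procedure uses radii $\rho,r\in[0,\infty)$ and $h\in[0,\infty]$, and a center $\hat\tau^{\rm LS}$. They are meant to satisfy:

- (C1) $\|(\hat\gamma-\hat\Sigma\beta)-(\gamma-\Sigma\beta)\|_\infty\le\rho$ for all $\beta\in\Delta^N$;
- (C2) $|\hat\tau(\beta)-\hat\tau^{\rm LS}|\le h$ for all $\beta\in\Omega(\lambda)$;
- (C3) $|\hat\tau(\beta)-\tau(\beta)|\le r$ for all $\beta\in\Omega(\lambda)$.

**Step 1: Outer bounds.** Solve the two relaxed programs and combine them with (C2):

$$
L^-=\hat L(\lambda+\rho)\vee(\hat\tau^{\rm LS}-h),\qquad U^+=\hat U(\lambda+\rho)\wedge(\hat\tau^{\rm LS}+h).
$$

**Step 2: Inner bounds and projection.** Solve the two tightened programs and set

$$
L^+=\hat L(\lambda-\rho)\wedge U^+,\qquad U^-=\hat U(\lambda-\rho)\vee L^-,
$$

$$
{\rm CI}(\lambda)=\big[\Pi(L^--r,\,U^--r),\ \Pi(L^++r,\,U^++r)\big].\tag{7}
$$

If (7) is not a nonempty bounded interval, report $\{0\}$. The point estimator is the midpoint.

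**Proposition 1.** *If (C1)–(C3) hold, then $\tau^*(\lambda)\in{\rm CI}(\lambda)$ and*

$$
\operatorname{Length}\{{\rm CI}(\lambda)\}\le2r+\min\Big\{2h,\ \|\hat\mu\|_\infty\Big(2\wedge\frac{8\rho}{\lambda\vee\phi}\Big)\Big\}.
$$

To choose the radii, let

$$
x_1=\log(20/\alpha),\qquad x_0=\log(20N^2/\alpha),\qquad q=2K\sqrt{(N\log9+x_1)/T_0}.
$$

Set $\hat\phi=2\lambda_{\min}(\hat\Sigma)/(3N)$ if $q\le1/2$, and $\hat\phi=0$ otherwise. With $\hat n_\lambda=N\wedge(\lambda/\hat\phi)$, take

$$
\rho=K\Big(2+\max_j\hat\Sigma_{jj}^{1/2}\Big)\sqrt{\frac{x_0}{T_0}},\qquad r=5K\sqrt{\frac{x_1+\log(2+\hat n_\lambda)}{T_1}}.\tag{8}
$$

If $\hat\phi=0$, take $h=\infty$ and $\hat\tau^{\rm LS}=0$. Otherwise take

$$
\hat\tau^{\rm LS}=\hat\mu_Y-\hat\mu^\top\hat\Sigma^{-1}\hat\gamma,\qquad h=K\sqrt{\frac{x_1\,\hat\mu^\top\hat\Sigma^{-1}\hat\mu}{T_0}}+\frac{\|\hat\mu\|_\infty\lambda}{\hat\phi}.\tag{9}
$$

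## 4 Theoretical Justification

### 4.1 Coverage and Precision

**Assumption 1.** $\max_j\Sigma_{jj}\le1$, $\|\mu\|_\infty\le1$, and $x_0\le T_0\wedge T_1$.

The first two conditions fix the unit of measurement. The third lets $N$ grow exponentially with the sample sizes.

**Assumption 2.** For a known $K\ge7$:

(a) For all $v,w\in\mathbb R^N$ and $0<x\le T_0$,
$$\mathbb P\big\{|v^\top(\hat\Sigma-\Sigma)w|>K\|v\|_\Sigma\|w\|_\Sigma\sqrt{x/T_0}\big\}\le2e^{-x}.$$

(b) Conditionally on all control outcomes, $\mathbb P\{|\sum_{t\le T_0}w_tu_t|>K\|w\|_2\sqrt x\}\le2e^{-x}$ for all $w\in\mathbb R^{T_0}$ and $x>0$.

(c) Every coordinate $\xi$ of $(\hat\mu_Y-\mu_Y,\ \hat\mu-\mu)$ satisfies $\mathbb E\exp(T_1\xi^2/K^2)\le2$.

Assumption 2 does not require independence over time, stationarity, or invertibility of $\Sigma$. By polarization, (a) reduces to concentration of quadratic forms. It holds for independent periods in which $v^\top X_t$ has sub-Gaussian norm $O(\|v\|_\Sigma)$. It also holds for Gaussian series, with trends, in which the covariance matrix of $(v^\top X_t)_{t\le T_0}$ has operator norm $O(\|v\|_\Sigma^2)$. Part (b) is stronger than the orthogonality in (3); Section 4.4 does without it.

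**Theorem 1.** *Under (3) and Assumptions 1 and 2, the interval (7)–(9) satisfies*

$$
\mathbb P\Big(\tau^*(\lambda)\in{\rm CI}(\lambda)\ \text{ and }\ \operatorname{Length}\{{\rm CI}(\lambda)\}\le C\,\Psi(\lambda,\phi)\ \text{ for all }\lambda\ge0\Big)\ge1-\alpha,
$$

*where $C$ depends only on $K$ and $\alpha$.*

The same bound applies to the error of the midpoint. Because the statement is simultaneous, $\lambda$ may be chosen after seeing the data.

### 4.2 Optimality

Let $\mathcal P(\kappa)$ consist of the laws that satisfy (3), Assumptions 1 and 2, and $\lambda_{\min}(\Sigma)\ge\kappa$. Since $\Psi$ is nonincreasing in $\phi$, Theorem 1 gives precision $\Psi(\lambda,\kappa/N)$ on this class. No procedure does better in order.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $\lambda,\kappa\in[0,1/200]$ and $x_0\le T_0\wedge T_1$. Every estimator $\check\tau$ satisfies*

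$$
\sup_{P\in\mathcal P(\kappa)}P\big\{|\check\tau-\tau^*(\lambda)|\ge c\,\Psi(\lambda,\kappa/N)\big\}\ge3/8 .
$$

*Every interval $I$ with coverage at least $1-\alpha$ on $\mathcal P(\kappa)$ satisfies*

$$
\sup_{P\in\mathcal P(\kappa)}P\big\{\operatorname{Length}(I)\ge c\,\Psi(\lambda,\kappa/N)\big\}\ge3/4-2\alpha .
$$

*Both statements hold already for the subclass of Gaussian laws with independent periods.*

Some upper limit on $\lambda$ is necessary, because $\Omega(\lambda)=\Delta^N$ is known once $\lambda\ge2$. The competitors in Theorem 2 may use the value of $\kappa$. Our interval does not, and it is valid on all of $\mathcal P(0)$. Adaptation to collinearity therefore costs only a constant factor.

When $\epsilon\le\phi$, the pre-treatment part of the rate has four regimes.

| Tolerance | Order of $\Psi_1+\Psi_2$ |
|---|---|
| $0\le\lambda\le\sqrt{\phi/T_0}$ | $(\phi T_0)^{-1/2}$ |
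| $\sqrt{\phi/T_0}\le\lambda\le\epsilon$ | $\lambda/\phi$ |
| $\epsilon\le\lambda\le\phi$ | $\epsilon/\phi$ |
| $\lambda\ge\phi$ | $\epsilon/\lambda$ |

Thus the estimand first becomes harder to learn as $\lambda$ grows, and then easier. Under stronger collinearity, the middle range admits no uniformly consistent estimator.

**Corollary 1.** *Consider a sequence of problems satisfying the conditions of Theorem 2, with $\log N=o(T_1)$ and $\phi=\kappa/N$. There are intervals with coverage $1-\alpha$ on $\mathcal P(\kappa)$, and lengths below some $\delta_{T}\to0$ with probability at least $1-\alpha$ on $\mathcal P(\kappa)$, if and only if*

$$
\min\Big\{\frac\epsilon\lambda,\ \frac{\lambda+T_0^{-1}}\phi\Big\}\to0.\tag{10}
$$

*The same condition is necessary and sufficient for a uniformly consistent estimator to exist.*

For example, let $N$ be fixed, $T_0=T_1=T$ and $\kappa=T^{-1/2}$. The minimax rate is $T^{-1/4}$ both at $\lambda=T^{-3/4}$ and at $\lambda=T^{-1/4}$. At $\lambda=T^{-1/2}$, no estimator is uniformly consistent.

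**Remark 1 (Enlargement alone is suboptimal).** In this example, take independent Gaussian data with $N=4$, uniform $\beta^{(0)}$, $\lambda\le T^{-3/4}$, and

$$\Sigma=T^{-1/2}\mathbf I+\tfrac12\mathbf 1\mathbf 1^\top,\qquad \mu=(1,1,-1,-1)^\top,\qquad\mu_Y=2.$$

By (6), $\tau^*\to2$, and $\sup_{\beta\in\Delta^N}\|\hat\gamma-\hat\Sigma\beta\|_\infty=O_p(T^{-1/2})$. Theorems 4 and 7 of KG prescribe an enlargement of order $(\log T)^\nu T^{-1/2}$. Their estimated class is then the whole simplex with probability tending to one, so their estimator converges to 1. Theorem 1 gives error $O(T^{-1/4})$.

### 4.3 The Role of the Boundary

KG attribute the difficulty of inference to correlated controls and to the boundary of the constraint set. We now separate these effects for fixed $N$.

Let $\hat\beta^{\rm SC}$ minimize $\sum_{t\le T_0}(Y_t-X_t^\top\beta)^2$ over $\Delta^N$, and recenter the class at it:

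$$
\hat\Omega^\circ=\{\beta\in\Delta^N:\|\hat\Sigma(\beta-\hat\beta^{\rm SC})\|_\infty\le\lambda\}.
$$

Let $\hat\tau^\circ$ be the point of $\hat\tau(\hat\Omega^\circ)$ closest to zero. Put $\theta=q/(\hat\phi^{1/2}\min_j\hat\beta_j^{\rm SC})$ and $R=3\theta\|\hat\mu\|_\infty+r$, with $R=\infty$ if $\theta=\infty$. Define

$$
{\rm CI}^\circ(\lambda)={\rm CI}(\lambda)\cap[\hat\tau^\circ-R,\ \hat\tau^\circ+R].
$$

**Theorem 3.** *Theorem 1 holds with ${\rm CI}^\circ$ in place of ${\rm CI}$. If also $\min_j\beta_j^{(0)}\ge\eta>0$, then on the same event, for all $\lambda\ge0$,*

$$
\operatorname{Length}\{{\rm CI}^\circ(\lambda)\}\le C(K,\alpha,N,\eta)\big(\Psi_1+T_1^{-1/2}\big).
$$

*For $\eta\le1/(2N)$, Theorem 2 holds on the corresponding subclass with $\Psi_1+T_1^{-1/2}$ in place of $\Psi$.*

For interior weights and fixed $N$, the optimal rate is therefore monotone in $\lambda$. The interval need not know whether the weights are interior.

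### 4.4 Inference with Estimated Standard Errors

We finally return to the asymptotic setting of KG, where no tail constant is known. Let $p=1+N(N+5)/2$, and let $z$ be the upper $\alpha/(2p)$ quantile of the standard normal distribution.

**Assumption 3.** $N$ is fixed and $\mu$ is bounded as $T_0,T_1\to\infty$. Each of the $p$ distinct entries of $(\hat\Sigma,\hat\gamma,\hat\mu_Y,\hat\mu)$ has a standard error ${\rm se}$ with $\limsup\mathbb P(|\text{error}|>z\,{\rm se})\le\alpha/p$. The errors and standard errors are $O_p(T_0^{-1/2})$ for $\hat\Sigma,\hat\gamma$, and $O_p(T_1^{-1/2})$ for $\hat\mu_Y,\hat\mu$.

This follows from Assumptions 2 and 3 of KG, which impose central limit theorems with consistently estimated, positive definite covariances. Unlike those, it allows exactly collinear controls. Use (7) with $h=\infty$ and

$$
\rho=z\Big\{\max_j{\rm se}(\hat\gamma_j)+\max_{j,k}{\rm se}(\hat\Sigma_{jk})\Big\}\vee\min_{\beta\in\Delta^N}\|\hat\gamma-\hat\Sigma\beta\|_\infty,\qquad
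r=z\Big\{{\rm se}(\hat\mu_Y)+\max_j{\rm se}(\hat\mu_j)\Big\}.
$$

**Theorem 4.** *Under (3) and Assumption 3, $\liminf\mathbb P\{\tau^*(\lambda)\in{\rm CI}(\lambda)\text{ for all }\lambda\ge0\}\ge1-\alpha$. Moreover, uniformly in $\lambda\ge0$,*

$$
\sup_{\tau\in{\rm CI}(\lambda)}|\tau-\tau^*(\lambda)|=O_p\Big(\Big\{1\wedge\frac1{(\lambda\vee\phi)\sqrt{T_0}}\Big\}+\frac1{\sqrt{T_1}}\Big).
$$

This improves both bounds in (1) and involves no limit in the number of perturbations.

## 5 Conclusion and Discussion

The rate (2) characterizes how precisely the WRoTE can be estimated, and one interval attains it at every tolerance and every level of collinearity. In particular, allowing a small weight shift can cost far more precision than allowing none or allowing a large one.

Our optimality statements concern orders of magnitude. The constants in (8) and (9) are conservative and require a known bound on the scale and tails, and we make no claim about numerical performance in short panels. Sharp constants, and the rate when the residual variance tends to zero, remain open.

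# Appendix

Section A proves the results of the main text, and Section B proves the three lemmas stated along the way.

## A Proofs of Theorems and Propositions

### A.1 Proof of Proposition 1

Let $\tilde L(s)$ and $\tilde U(s)$ be the minimum and maximum of $\hat\tau$ over the population class $\Omega(s)$. By (C1),

$$
\Omega(\lambda-2\rho)\subseteq\hat\Omega(\lambda-\rho)\subseteq\Omega(\lambda)\subseteq\hat\Omega(\lambda+\rho)\subseteq\Omega(\lambda+2\rho).
$$

Together with (C2) and $\beta^{(0)}\in\Omega(\lambda)$, this gives $L^-\le\tilde L(\lambda)\le\tilde U(\lambda)\le U^+$. It then gives $\tilde L(\lambda)\le L^+$ and $U^-\le\tilde U(\lambda)$. By (C3), $L(\lambda)$ and $U(\lambda)$ are within $r$ of $\tilde L(\lambda)$ and $\tilde U(\lambda)$. Monotonicity of $\Pi$ proves coverage.

The length is at most $2r+W$, where

$$W=(L^+-L^-)\vee(U^+-U^-)\le U^+-L^-\le2h\wedge2\|\hat\mu\|_\infty.$$

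It remains to show that $W\le8\rho\|\hat\mu\|_\infty/(\lambda\vee\phi)$ when $\lambda\vee\phi>0$.

If $\lambda\le2\rho$, then (6) gives $W\le\tilde U(4\rho)-\tilde L(4\rho)\le\|\hat\mu\|_\infty\{2\wedge(8\rho/\phi)\}$. This suffices because $2\le4\rho/\lambda$.

If $\lambda>2\rho$, put $g(s)=\tilde U(s)-\hat\tau(\beta^{(0)})$. For $0<s'\le s$, $\beta^{(0)}+d\in\Omega(s)$ implies $\beta^{(0)}+(s'/s)d\in\Omega(s')$. Hence $g(s)/s$ is nonincreasing, and by (6),

$$
U^+-U^-\le g(\lambda+2\rho)-g(\lambda-2\rho)\le\frac{4\rho}\lambda g(\lambda)\le\frac{8\rho\|\hat\mu\|_\infty}{\lambda\vee\phi}.
$$

The same argument for $-\hat\tau$ bounds $L^+-L^-$. ∎

### A.2 Proof of Theorem 1

Write $\hat g=T_0^{-1}\sum_{t\le T_0}X_tu_t=\hat\gamma-\hat\Sigma\beta^{(0)}$.

**Lemma 1.** *Under the conditions of Theorem 1, there is an event $\mathcal E$ of probability at least $1-\alpha$ on which:*

1. *$\rho\lesssim\epsilon$, $\|\hat\mu\|_\infty\le1+K$, and $\hat\phi\le\phi$.*
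2. *If $q\le1/2$, then $\hat\phi\ge\phi/3$ and $|v^\top(\hat\Sigma-\Sigma)w|\le q\|v\|_\Sigma\|w\|_\Sigma$ for all $v,w$.*
3. *If $\hat\phi>0$, then $\|\hat\Sigma^{-1/2}\hat g\|_2\le q$.*
4. *(C1)–(C3) hold for every $\lambda\ge0$.*

Work on $\mathcal E$. Proposition 1 gives coverage, and a length of at most $2r+W$ with

$$W\lesssim\min\{h,\ 1,\ \epsilon/(\lambda\vee\phi)\}.$$

Assumption 1 gives $\phi\le1/N$ and $r\lesssim1$. If $q\le1/2$, then $\hat n_\lambda\le3n_\lambda$, so $r\lesssim\Psi_3$. If $q>1/2$, then $T_0\lesssim N$.

*Case $\lambda\ge\epsilon$.* Here $W\lesssim\Psi_2$. If $q>1/2$, then

$$n_\lambda\ge N(1\wedge\lambda)\ge N/\sqrt{T_0}\gtrsim\sqrt N.$$

Thus $\log(2+N)\lesssim\log(2+n_\lambda)$, and $r\lesssim\Psi_3$ for either range of $q$.

*Case $\lambda<\epsilon$.* The length is always $\lesssim1$. This suffices if $\lambda>\phi$, since then $\Psi_2=1$. Suppose $\lambda\le\phi$, so that $\Psi_1=1\wedge(\phi T_0)^{-1/2}$. If $\phi=0$ or $q>1/2$, then $\phi T_0\lesssim1$ and $\Psi_1\gtrsim1$, which again suffices. Otherwise $r\lesssim\Psi_3$, $\hat\phi\ge\phi/3>0$, and

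$$\hat\mu^\top\hat\Sigma^{-1}\hat\mu\le N\|\hat\mu\|_\infty^2/\lambda_{\min}(\hat\Sigma)\lesssim1/\phi.$$

Therefore $W\lesssim1\wedge\{(\phi T_0)^{-1/2}+\lambda/\phi\}\le\Psi_1+\Psi_2$. ∎

### A.3 Proof of Theorem 2

In this proof $\phi=\kappa/N$ and $c_0=1/200$. We use the following Gaussian laws.

- Before treatment, $X_t\sim\mathcal N(0,\Sigma)$ and $u_t\sim\mathcal N(0,1)$.
- After treatment, $Y_t\sim\mathcal N(2,1)$, and $X_t$ is Gaussian with mean $\mu$ and coordinate variances at most one. Its covariance is $\mathbf I$ unless specified.

All these variables are independent. Since $\mu_Y=2$ and $\|\mu\|_\infty\le1$,

$$\tau^*=2-V,\qquad V=\max_{\beta\in\Omega(\lambda)}\mu^\top\beta.$$

**Lemma 2.** *These laws satisfy Assumption 2.*

**Lemma 3.** *Let a class contain $P_0$ and finitely many laws $P_i$, with uniform mixture $\bar P$. Suppose that $|\tau^*(P_i)-\tau^*(P_0)|\ge D$ for all $i$ and $\chi^2(\bar P,P_0)\le1/4$. Then every estimator errs by at least $D/2$ with probability at least $3/8$ under one of these laws. Every interval with coverage $1-\alpha$ on the class has length at least $D$ with $P_0$-probability at least $3/4-2\alpha$.*

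It suffices to construct such a family with $D\ge c\Psi_j$ for each $j=1,2,3$, and to use the one with the largest $\Psi_j$.

We compute divergences by the following identity. Suppose we observe $T$ independent copies of $(F,Z)$, where the law of $F$ is the same under all hypotheses. Given $F$, let $Z\sim\mathcal N(0,\mathbf I)$ under $P_0$ and $Z\sim\mathcal N(m_i(F),\mathbf I)$ under $P_i$. Integrating products of likelihood ratios gives

$$
1+\chi^2(\bar P,P_0)=\operatorname*{average}_{i,i'}\ \big[\mathbb E\exp\{m_i(F)^\top m_{i'}(F)\}\big]^T.\tag{11}
$$

We also use $(1-y)^{-1/2}\le e^y$ for $0\le y\le1/2$.

**Step 1: The term $\Psi_1$.** If $\lambda=\kappa=0$, replace $\kappa$ by $c_0\wedge T_0^{-1}$. This shrinks the class and keeps $\Psi_1=1$. So assume $\lambda\vee\kappa>0$.

Let $n=\lfloor N/2\rfloor$. Let $\mu$ equal 1 on $n$ coordinates and $-n/(N-n)$ on the others. Then $\mathbf 1^\top\mu=0$ and $\|\mu\|_2^2\ge N/2$. The vector $v=\mu/\|\mu\|_2^2$ has $\mu^\top v=1$, and both $\|v\|_\infty$ and $\|v\|_2^2$ are at most $2/N$. Take

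$$
\Sigma=\kappa\mathbf I+ff^\top,\qquad f=\tfrac12\mathbf 1+16\lambda\mu,\qquad \beta^{(0)}=\mathbf 1/N+\vartheta v,\qquad\vartheta\in\{0,\ c_0\Psi_1\}.
$$

The diagonal of $\Sigma$ is at most one, and all weights are at least $1/(2N)$.

Let $\mathcal D=\{d:\mathbf 1^\top d=0,\ \|\Sigma d\|_\infty\le\lambda\}$. If $\lambda=0$, then $\mathcal D=\{0\}$. If $\lambda>0$, the identity $\mathbf 1^\top\Sigma d=8N\lambda\,\mu^\top d$ shows that $|\mu^\top d|\le1/8$ on $\mathcal D$.

Averaging over permutations within the two groups of coordinates maps $d\in\mathcal D$ to $(\mu^\top d)v\in\mathcal D$. So $s^*=\max_{\mathcal D}\mu^\top d\in[0,1/8]$ is attained at $s^*v$. For both values of $\vartheta$, $\beta^{(0)}+s^*v\in\Delta^N$. Hence $V=\vartheta+s^*$, and the two targets differ by $D=c_0\Psi_1$.

Put $y=D^2v^\top\Sigma v\le D^2(2\phi+256\lambda^2)\le258c_0^2/T_0$. By (11),

$$1+\chi^2=(1-2y)^{-T_0/2}\le e^{516c_0^2}<5/4.$$

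**Step 2: The term $\Psi_2$ when $\lambda>0$ and $N\le\lambda^{-4}$.** The alternatives hide one zero among many small weights. Put

$$
\delta=c_0(\lambda\wedge\epsilon),\qquad \ell=\frac\lambda{\lambda\vee\phi},\qquad a=100(\lambda\vee\phi)\le\frac12,\qquad m=\lfloor N^{1/4}\rfloor .
$$

Since $m\lambda\le1$ and $m\phi\le\kappa\le1$, we have $m\delta\le c_0\ell$. Let $J=\{1,\dots,2m\}$. As $2m\le N/2$, the other controls split into sets $A$ and $B$, each of size at least $N/6$. Define

$$
\mu=\mathbf 1_J+\tfrac14\mathbf 1_A,\qquad \Sigma=\operatorname{diag}\big(\tfrac14\mathbf 1_J+\kappa\mathbf 1_{A\cup B}\big)+a\mu\mu^\top .
$$

Then $\lambda_{\min}(\Sigma)\ge\kappa$ and $\Sigma_{jj}\le1$. Under $P_0$ and $P_i$, $1\le i\le m$, the pre-treatment weights are

$$
b_0=\delta\mathbf 1_J+\frac{1-2m\delta}{|B|}\mathbf 1_B,\qquad b_i=b_0+\delta v_i,\qquad v_i=e_{2i}-e_{2i-1},
$$

where $e_j$ is a coordinate vector. Note that $\mu^\top b_i=\mu^\top b_0$.

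Under $P_i$, coordinate $2i-1$ of $b_i$ is zero. So $b_i+d\in\Omega(\lambda)$ requires both $d_{2i-1}\ge0$ and $d_{2i-1}/4+a\mu^\top d\le\lambda$. Hence

$$V(P_i)\le\mu^\top b_0+\lambda/a.$$

Under $P_0$, let $s=(\lambda+\delta/4)/a$ and $y=4(s+2m\delta)$. Then $y\le0.041\ell+8c_0\ell\le\ell/12$. Take

$$
d=-\delta\mathbf 1_J+\frac y{|A|}\mathbf 1_A-\frac{y-2m\delta}{|B|}\mathbf 1_B .
$$

The vector $b_0+d$ spreads mass $y$ on $A$ and $1-y$ on $B$, and $\mu^\top d=s$. The coordinates of $\Sigma d$ satisfy:

- on $J$, they equal $-\delta/4+as=\lambda$;
- on $A$, they equal $\kappa y/|A|+as/4\in[0,\ 6\phi y+\lambda/2]$;
- on $B$, they lie in $[-6\phi y,\ 0]$.

Since $6\phi y\le\phi\ell/2\le\lambda/2$, we get $b_0+d\in\Omega(\lambda)$. Thus $V(P_0)\ge\mu^\top b_0+s$, and we may take $D=\delta/(4a)=c_0\Psi_2/400$.

The variables $v_i^\top X_t$ are independent $\mathcal N(0,1/2)$. So (11) gives

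$$
1+\chi^2=\frac1m(1-\delta^2)^{-T_0/2}+\Big(1-\frac1m\Big)\Big(1-\frac{\delta^4}4\Big)^{-T_0/2}.
$$

Because $N\le(2m)^4$, we have $T_0\delta^2\le4c_0^2\log(2m)$, and hence $T_0\delta^4\le4c_0^2m\delta^2\le4c_0^2$. Therefore

$$
\chi^2\le\frac{(2m)^{4c_0^2}-1}m+e^{4c_0^2}-1\le8c_0^2+e^{4c_0^2}-1<\frac14 .
$$

**Step 3: The term $\Psi_2$ when $N>\lambda^{-4}$.** Now $\phi<\lambda$ and $N>200^4$. The alternatives hide a few controls with slightly smaller factor loadings.

Keep $\delta=c_0(\lambda\wedge\epsilon)$, and set $k=\lceil1/\lambda\rceil\le2N^{1/4}$ and $m=\lceil\sqrt N\rceil$. Partition the controls into $\{1\}$, a set $A$ made of $k$ blocks of size $m$, and a remainder $B$. Since $km\le4N^{3/4}\le N/50$, we have $|B|\ge k$. Let $\mu=\mathbf 1_A$ and $\beta^{(0)}=\mathbf 1_B/|B|$. For $S\subseteq A$, generate the pre-treatment controls as

$$
X_t=f_SF_t+\tfrac12Z_t,\qquad f_S=\tfrac12e_1+4\lambda\mathbf 1_A-\delta\mathbf 1_S,
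$$

where $F_t\in\mathbb R$ and $Z_t\in\mathbb R^N$ are independent standard normal. Thus $\Sigma=\frac14\mathbf I+f_Sf_S^\top$ is admissible. The null has $S=\varnothing$. Each alternative $S$ contains one element from every block.

For $d=\beta-\beta^{(0)}$ we have $(\Sigma d)_1=\beta_1/4+f_S^\top\beta/2$. Under the null this is at least $2\lambda\mu^\top\beta$, so $V\le1/2$.

Under an alternative, put $y=2\lambda/(4\lambda-\delta)\le1$ and $\beta=y\mathbf 1_S/k+(1-y)\mathbf 1_B/|B|$. Then $f_S^\top d=2\lambda$. The first coordinate of $\Sigma d$ is $\lambda$, those on $A$ lie in $[0,\lambda/4+8\lambda^2]$, and those on $B$ lie in $[-\lambda/4,0]$. Hence $V\ge y\ge1/2+\delta/(8\lambda)$, and we may take $D=c_0\Psi_2/8$.

Revealing the $F_t$ can only increase the divergence. Given $F_t$, the vector $2(X_t-f_\varnothing F_t)$ is $\mathcal N(-2\delta F_t\mathbf 1_S,\mathbf I)$. For independent uniform alternatives $S,S'$, the overlap $H=|S\cap S'|$ is binomial$(k,1/m)$. Since $8\delta^2k\le1/2$, (11) gives

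$$
1+\chi^2\le\mathbb E(1-8\delta^2H)^{-T_0/2}\le\mathbb Ee^{8T_0\delta^2H}\le\Big(1+\frac{N^{8c_0^2}}m\Big)^k\le\exp(2N^{-1/5})<\frac54 .
$$

**Step 4: The term $\Psi_3$.** Let $\Sigma=\kappa\mathbf I$ and $\beta^{(0)}=\mathbf 1/N$. Put $k=\lceil N/(1\vee n_\lambda)\rceil$, and choose $m=\lfloor N/k\rfloor\ge1\vee(n_\lambda/4)$ disjoint blocks $S_1,\dots,S_m$ of size $k$.

Each weight $\mathbf 1_{S_i}/k$ belongs to $\Omega(\lambda)$. If $n_\lambda\le1$, it equals $\beta^{(0)}$. Otherwise its moment discrepancy is at most $\kappa/k\le\phi n_\lambda\le\lambda$.

After treatment, let the controls in each block share one standard normal error, independently across blocks, and let any leftover controls be zero. Take $\mu=0$ under $P_0$ and $\mu=D\mathbf 1_{S_i}$ under $P_i$, where $D^2=\log(1+m/4)/T_1\le1$. Then $V(P_0)=0$ and $V(P_i)=D$. By (11), $\chi^2=(e^{T_1D^2}-1)/m=1/4$. Finally, $m\ge1\vee(n_\lambda/4)$ implies $D\ge c\Psi_3$ for a universal $c>0$. ∎

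### A.4 Proof of Corollary 1

We have $\Psi_3\to0$ and

$$\Psi_1+\Psi_2\le\min\{2\epsilon/\lambda,\ (\phi T_0)^{-1/2}+\lambda/\phi\}.$$

So (10) implies $\Psi\to0$, and Theorem 1 supplies the intervals.

Since $\lambda\le1$ and $\phi\le1/N$, (10) also implies $\log N=o(T_0)$. Let $\alpha\to0$ so slowly that $x_0\le T_0\wedge T_1$ eventually and $C(K,\alpha)\Psi\to0$. The midpoint is then uniformly consistent.

Conversely, suppose both ratios in (10) exceed some $a\in(0,1)$ along a subsequence. If $\lambda>a\phi/2$, then $\Psi_2\ge a^2/2$. Otherwise $\lambda\le\sqrt\phi$ and $\phi T_0\le2/a$, so $\Psi_1\ge\sqrt{a/2}$. Since $3/4-2\alpha>\alpha$, Theorem 2 rules out both the intervals and the estimator. ∎

### A.5 Proof of Theorem 3

Work on $\mathcal E$, and write $b=\hat\beta^{\rm SC}$. We claim that the $\ell_1$ Hausdorff distance between $\hat\Omega^\circ$ and $\Omega(\lambda)$ is at most $3\theta$. Both are nonempty subsets of the simplex, so the claim is trivial if $\theta\ge1$.

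Suppose $\hat\phi>0$, and put $\zeta=q/\hat\phi^{1/2}\le\theta$. The first-order condition for $b$ gives $\|b-\beta^{(0)}\|_{\hat\Sigma}^2\le\hat g^\top(b-\beta^{(0)})$. By Lemma 1(3), $\|b-\beta^{(0)}\|_{\hat\Sigma}\le q$, and therefore

$$
\|b-\beta^{(0)}\|_1\le\zeta .\tag{12}
$$

Lemma 1(2) and (5) give, for every $d$,

$$
\|(\hat\Sigma-\Sigma)d\|_\infty\le q\|d\|_\Sigma\le q\phi^{-1/2}\|\Sigma d\|_\infty\le\zeta\|\Sigma d\|_\infty .\tag{13}
$$

Now let $\theta<1$. By (12), $|b_j-\beta_j^{(0)}|\le\theta b_j$ for all $j$. So $\beta^{(0)}\ge(1-\theta)b$ and $b\ge(1-\theta)\beta^{(0)}$ coordinatewise. With (13), this yields

$$
\beta^{(0)}+d\in\Omega(\lambda)\ \Rightarrow\ b+(1-\theta)d\in\hat\Omega^\circ,\qquad
b+d\in\hat\Omega^\circ\ \Rightarrow\ \beta^{(0)}+(1-\theta)d\in\Omega(\lambda).
$$

In each case the two points are within $\zeta+2\theta\le3\theta$, which proves the claim. By (C3) and the Lipschitz property of $\Pi$, $|\hat\tau^\circ-\tau^*|\le R$. Hence ${\rm CI}^\circ$ covers $\tau^*$ on $\mathcal E$, and it is no longer than ${\rm CI}$.

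For the second statement, let constants depend also on $N$ and $\eta$, so that $\Psi_3\lesssim T_1^{-1/2}$.

If $\lambda\ge\sqrt\phi$, then $\Psi_2\le1\wedge(\epsilon/\lambda)\lesssim\Psi_1$, and Theorem 1 suffices.

If $\lambda<\sqrt\phi$, then $\Psi_1=1\wedge(\phi T_0)^{-1/2}$. Fix a large constant $C'$. When $\phi T_0\le C'$, we have $\Psi_2\le1\lesssim\Psi_1$, and Theorem 1 again suffices. When $\phi T_0>C'$, a large enough $C'$ ensures $q\le1/2$, $\zeta\lesssim(\phi T_0)^{-1/2}$ and $\zeta\le\eta/2$. Then (12) gives $\min_jb_j\ge\eta/2$. Thus $\theta\lesssim\Psi_1$ and $R\lesssim\Psi_1+T_1^{-1/2}$.

The lower bound follows from Steps 1 and 4 of Section A.3, whose weights are all at least $1/(2N)$. ∎

### A.6 Proof of Theorem 4

Put

$$E_0=\|\hat\gamma-\gamma\|_\infty+\|\hat\Sigma-\Sigma\|_{\max},\qquad E_1=|\hat\mu_Y-\mu_Y|+\|\hat\mu-\mu\|_\infty.$$

Conditions (C1)–(C3) hold for every $\lambda$ when $E_0\le\rho$ and $E_1\le r$. By the union bound, this event has probability at least $1-\alpha-o(1)$. Coverage follows from Proposition 1.

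The choice of $\rho$ makes $\hat\Omega(\lambda+\rho)$ nonempty. With $h=\infty$, this implies that $L^-\le L^+$ and $U^-\le U^+$ are all finite, so (7) is always a nonempty bounded interval. Increasing $\rho$ or $r$ can only enlarge it. It is therefore contained in the interval built from $\rho'=\rho\vee E_0$ and $r'=r\vee E_1$, to which Proposition 1 applies for every sample.

Taking $\beta=\beta^{(0)}$ shows that $\min_\beta\|\hat\gamma-\hat\Sigma\beta\|_\infty\le E_0$. Hence $\rho'=O_p(T_0^{-1/2})$, $r'=O_p(T_1^{-1/2})$ and $\|\hat\mu\|_\infty=O_p(1)$, and none of these depends on $\lambda$. Since the larger interval contains $\tau^*(\lambda)$, its length bound proves the result. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

We use the following facts (Vershynin, 2012, Lemmas 5.2–5.4). A unit sphere in dimension at most $N$ has a $1/4$-net of size at most $9^N$. The norm of a vector $y$ is at most $4/3$ times the maximum of $|v^\top y|$ over the net. The operator norm of a symmetric matrix $M$ is at most twice the maximum of $|v^\top Mv|$ over the net.

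Let $\mathcal E$ be the intersection of the eight events below. Each fails with probability at most $\alpha/10$.

*Second moments (two events).* By Assumption 2(a) and a union bound,

$$\|\hat\Sigma-\Sigma\|_{\max}\le K\sqrt{x_0/T_0}.$$

In particular, $\hat\Sigma_{jj}\le1+K$ and $\rho\lesssim\epsilon$.

If $q\le1/2$, apply Assumption 2(a) with $x=N\log9+x_1\le T_0$ on a net of the $\|\cdot\|_\Sigma$-unit sphere in the range of $\Sigma$. Since $\hat\Sigma$ vanishes on the kernel of $\Sigma$ almost surely, we obtain the bilinear bound in part 2. It implies $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$, so $\phi/3\le\hat\phi\le\phi$. If $q>1/2$, then $\hat\phi=0\le\phi$.

*Residual moments (three events).* For any $v$ determined by the control outcomes, Assumption 2(b) gives $|v^\top\hat g|\le K\|v\|_{\hat\Sigma}\sqrt{x/T_0}$ with probability at least $1-2e^{-x}$. Apply this:

- to the coordinate vectors, with $x=x_0$;
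- when $\hat\phi>0$, to $\hat\Sigma^{-1}\hat\mu$, with $x=x_1$;
- when $\hat\phi>0$, to $\hat\Sigma^{-1/2}$ times the points of a Euclidean net, with $x=N\log9+x_1$.

The last application proves part 3. The first proves (C1), because

$$(\hat\gamma-\hat\Sigma\beta)-(\gamma-\Sigma\beta)=\hat g+(\hat\Sigma-\Sigma)(\beta^{(0)}-\beta).$$

The second proves (C2), by (6), $\hat\phi\le\phi$, and

$$\hat\tau(\beta)-\hat\tau^{\rm LS}=\hat\mu^\top\hat\Sigma^{-1}\hat g-\hat\mu^\top(\beta-\beta^{(0)}).$$

*Post-treatment means (three events).* Let $\xi=\hat\mu-\mu$ and $z_j=T_1\xi_j^2/K^2$. By convexity, $\xi^\top\beta^{(0)}$ also satisfies the bound in Assumption 2(c). Markov's inequality gives the events

$$
|\hat\mu_Y-\mu_Y|\le K\sqrt{x_1/T_1},\qquad|\xi^\top\beta^{(0)}|\le K\sqrt{x_1/T_1},\qquad\frac1N\sum_je^{z_j}\le e^{x_1}.
$$

The last implies $\|\xi\|_\infty\le K\sqrt{(x_1+\log N)/T_1}\le K$, which completes part 1.

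For (C3), let $\beta^{(0)}+d\in\Omega(\lambda)$ with $l=\|d\|_1\in(0,2]$, and set $\pi_j=|d_j|/l$. By (5), $N\|\pi\|_2^2\le\lambda/(\phi l)$, and trivially $N\|\pi\|_2^2\le N$. Hence $N\|\pi\|_2^2\le2n_\lambda/l$. Summing over $\pi_j>0$ and applying Jensen's inequality to each sum,

$$
\sum_j\pi_jz_j=\sum_j\pi_j\log\frac{e^{z_j}}{N\pi_j}+\sum_j\pi_j\log(N\pi_j)\le x_1+\log\frac{2n_\lambda}l .
$$

Since $l^2\log(2/l)\le l(2-l)\le1$,

$$
\frac{T_1(\xi^\top d)^2}{K^2}\le l^2\sum_j\pi_jz_j\le4\{x_1+\log(2+n_\lambda)\}+1\le9\{x_1+\log(2+n_\lambda)\}.
$$

Adding the bounds for $|\hat\mu_Y-\mu_Y|$ and $|\xi^\top\beta^{(0)}|$, and using $n_\lambda\le\hat n_\lambda$, proves (C3). None of the eight events depends on $\lambda$. ∎

### B.2 Proof of Lemma 2

Part (b) is the Gaussian tail bound. In part (c), the expectation is at most $(1-2/K^2)^{-1/2}\le2$.

Part (a) is trivial if $x\le\log2$ or $\|v\|_\Sigma\|w\|_\Sigma=0$. Otherwise normalize $\|v\|_\Sigma=\|w\|_\Sigma=1$. Polarization writes $v^\top(\hat\Sigma-\Sigma)w$ as

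$$a_+(Q_+/T_0-1)-a_-(Q_-/T_0-1),$$

where $Q_\pm\sim\chi^2_{T_0}$ and the coefficients $a_\pm=\|v\pm w\|_\Sigma^2/4$ sum to one. Lemma 1 of Laurent and Massart (2000) gives

$$\mathbb P\{|Q_\pm/T_0-1|>2\sqrt{y/T_0}+2y/T_0\}\le2e^{-y}.$$

Take $y=x+\log2\le2x$. Since $x\le T_0$, the threshold is at most $(2\sqrt2+4)\sqrt{x/T_0}\le7\sqrt{x/T_0}$. The total failure probability is at most $2e^{-x}$. ∎

### B.3 Proof of Lemma 3

The total variation distance between $\bar P$ and $P_0$ is at most $\frac12\sqrt{\chi^2}\le1/4$. For an estimator $\check\tau$, let $G=\{|\check\tau-\tau^*(P_0)|\ge D/2\}$. Then $P_0(G)+\bar P(G^c)\ge3/4$. On $G^c$ the error under every $P_i$ is at least $D/2$, which proves the first claim.

A valid interval contains a point at distance at least $D$ from $\tau^*(P_0)$ with $\bar P$-probability at least $1-\alpha$. It therefore does so with $P_0$-probability at least $3/4-\alpha$. It also contains $\tau^*(P_0)$ with $P_0$-probability at least $1-\alpha$. Both events occur with $P_0$-probability at least $3/4-2\alpha$, and then the length is at least $D$. ∎
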